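\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,enumitem}
\usepackage[authoryear,square]{natbib}
\allowdisplaybreaks
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\calE}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Sel}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\textbf{The Implicit Bias of Policy Mirror Descent\\ with One-Step TD Updates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
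Policy mirror descent (PMD) can be run with a persistent critic that receives one temporal-difference (TD) update per policy step. The coordinate weights $W$ and the initial value $Q^0$ of this critic do not affect its fixed point. We show that they decide which optimal policy is learned. For finite discounted MDPs, steep strictly convex mirror maps, and any constant stepsize $\eta$, unregularized TD--PMD converges in policy. Its limit solves a second control problem on the set of optimal policies, with running cost $\eta W^{-1}(Q^*-Q^0)$ plus the Bregman divergence from the initial policy, less a state-dependent term of order $\eta$. Varying $W$ alone can produce any policy in the relative interior of that set. We then treat the online method, which makes one actor update and one critic update per transition of an off-policy Markov trajectory. With a strongly convex mirror map and square-summable stepsizes, the policy converges almost surely, and its limit obeys the same rule up to a controlled error, with visitation frequencies as weights. Slowly vanishing regularization removes the bias completely. With a small constant stepsize $\alpha$, the policy first reaches the biased solution and then, on the time scale $\alpha^{-2}$, follows an explicit diffusion on the set of optimal policies. All of these results come from an identity showing that every iterate is exactly optimal for a perturbed regularized MDP.
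\end{abstract}

\section{Introduction}

Optimal policies in reinforcement learning are often far from unique. A navigation task has many shortest paths, subtasks can be completed in different orders, and distinct actions can have the same effect. A bound on the value gap does not say which of these solutions an algorithm will return. The choice still matters, since it determines how random the learned policy is and which states it visits.

For policy mirror descent (PMD) \citep{lan2023,xiao2022} with accurate policy evaluation, much is known about this choice. \citet{liwei2026a} prove that constant-stepsize PMD converges to some optimal policy for decomposable Legendre mirror maps, and \citet{liwei2026b} show that convergence can fail for a non-decomposable one. In continuous time, \citet{muller2024} identify the limit as a Bregman-type projection of the initial policy onto the optimal policies. For natural policy gradient (NPG), this is a generalized maximum-entropy optimal policy. Homotopic PMD reaches the maximum-entropy optimal policy through vanishing regularization \citep{li2023homotopic}. For an actor--critic method that runs a full TD loop for each policy, \citet{hu2022} bound the divergence between the iterates and the maximum-entropy optimal policy. In all of these selection results, the preferred policy is determined by the actor.

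A cheaper method, TD--PMD, keeps one critic throughout and advances it by a single Bellman step per iteration \citep{geist2019}. \citet{liu2025} show that its NPG and Euclidean instances converge to some optimal policy under full Bellman updates. Value guarantees under Markov data are given by \citet{li2025markov} and, for a related single-loop method, by \citet{hamza2026}. Our starting point is the work of \citet{chen2026}, who let each state--action coordinate of the critic move at its own rate $w(s,a)$, as happens under off-policy sampling. They prove linear convergence of the regularized method from any initial critic, using a potential that weights critic errors by $1/w(s,a)$. They also observe that the weights leave the fixed point of the critic unchanged.

The actor, however, accumulates all past critics. Without regularization it never discards their transient errors, and between tied actions these errors are the only signal it receives. This suggests a question that, to our knowledge, has not been studied:
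\begin{quote}
\emph{Which optimal policy does TD--PMD learn, and how does the answer depend on the weights and the initialization of its critic?}
\end{quote}
It turns out that the inverse-weight potential of \citet{chen2026}, viewed as a function of the optimal policy used for comparison, is essentially the quantity that the algorithm minimizes. Our results are listed below and compared with earlier ones in Table~\ref{tab:related}.

\begin{itemize}[leftmargin=*,itemsep=0.4em]
\item \textbf{A variational principle for exact TD--PMD.}
For every stepsize $\eta$, weight matrix $W$ and initial critic $Q^0$, the policies converge, and the limit solves a control problem with the hidden cost $\eta W^{-1}(Q^*-Q^0)$, up to a state-dependent correction of order $\eta$ (Theorem~\ref{thm:exact}). The mirror map need not be decomposable. For $Q^0=0$, the minimal potential equals the cumulative error of the value estimates up to a factor $1-\max w$, and the weights alone can steer the algorithm to any policy in the relative interior of the optimal set. For NPG we also obtain exact asymptotics, with an exponent that does not depend on $W$.

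\item \textbf{Policy selection along one off-policy trajectory.}
We analyze the variant with one actor update and one critic update per transition. With square-summable stepsizes it converges almost surely in policy, close to the solution whose hidden cost is inversely proportional to the visitation frequencies. If regularization vanishes slowly enough, the limit no longer depends on the data, the behavior policy, or the initialization (Theorem~\ref{thm:as}). With constant stepsizes, the policy has a diffusion limit on the optimal set, whose coefficients we compute (Theorem~\ref{thm:sde}). Its drift can reverse the initial preference between two actions.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Results on the policy selected by PMD. The assumptions on the mirror map differ between rows.}
\label{tab:related}
\vspace{0.2cm}
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Critic} & \textbf{Limit policy}\\
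\midrule
\citet{liwei2026a} & Exact evaluation & Some optimal policy\\
\citet{muller2024} & Exact, continuous time & Projection of the initial policy\\
\citet{liu2025} & One TD step, $W=I$ & Some optimal policy\\
\citet{chen2026} & One TD step, any $W$ & Regularized optimum ($\tau>0$)\\
\textbf{This work} & One TD step, any $W$ & Minimizer of a hidden cost\\
\textbf{This work} & One Markov transition & Almost sure limit; diffusion limit\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} fixes notation and defines the selection map. Sections~\ref{sec:exact} and~\ref{sec:markov} treat exact updates and Markov data. Section~\ref{sec:examples} solves three examples, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendices.

\section{Problem Setting and Preliminaries}
\label{sec:setting}

\subsection{MDPs and optimal policies}

\paragraph{Model and notation.}
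Let $(\calS,\calA,P,r,\gamma)$ be a finite MDP with $0\le r\le1$ and $\gamma\in[0,1)$. Let $\calX=\calS\times\calA$, and let $\Pi$ be the set of stationary policies. A function on $\calS$ is also regarded as a function on $\calX$ that ignores the action. Inequalities between vectors are coordinate-wise, $\|\cdot\|$ is the supremum norm, $\one_x$ is a coordinate vector, and $\|\pi-\pi'\|_{1,\infty}=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. We write
\[
(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad
\ip{\pi}{Q}(s)=\sum_a\pi(a|s)Q(s,a),\qquad
P^\pi Q=P\ip{\pi}{Q}.
\]

\paragraph{Discounted sums.}
For $f\in\mathbb R^{\calX}$ let $\G^\pi f(s)=\E^\pi[\sum_{t\ge0}\gamma^tf(s_t,a_t)\mid s_0=s]$, so that $V^\pi=\G^\pi r$. This expression is linear and monotone in $f$ and jointly continuous in $(\pi,f)$. Conditioning and telescoping give
\begin{equation}
\G^\pi f=\G^\pi\ip{\pi}{f},\qquad \G^\pi(V-\gamma PV)=V\quad(V\in\mathbb R^{\calS}).
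\label{eq:G}
\end{equation}
Let $V^*$ and $Q^*$ be the unregularized optimal values and let $A^*=Q^*-V^*\le0$. By \eqref{eq:G},
\begin{equation}
V^*-V^\pi=-\G^\pi A^*\ge-\ip{\pi}{A^*}\ge0.
\label{eq:pdl}
\end{equation}
The set of optimal policies is therefore $\Pi^*=\prod_s\Delta(\calA_s^*)$, where $\calA_s^*=\{a:A^*(s,a)=0\}$ and $\Delta(\cdot)$ denotes the probability simplex.

\subsection{Mirror geometry and the selection map}

\begin{assumption}[Mirror map and initial policy]
\label{ass:h}
The function $h:\Delta(\calA)\to\mathbb R$ is continuous and strictly convex. It is differentiable on the relative interior and steep: the norm of its gradient, taken within the affine hull of $\Delta(\calA)$, tends to infinity at the relative boundary. The policy $\pi_0$ has full support.
\end{assumption}

\begin{assumption}[Strong convexity]
\label{ass:sc}
For some $\lambda>0$, the function $h$ is $\lambda$-strongly convex in the $\ell_1$ norm.
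\end{assumption}

Assumption~\ref{ass:h} is in force throughout, and Assumption~\ref{ass:sc} only where stated. Both hold for negative Shannon entropy, for negative Tsallis entropy of index in $(0,1)$, and for the sum of either with any convex quadratic. Strict convexity is required on the closed simplex. This excludes the counterexample of \citet{liwei2026b}, whose mirror map is constant on the optimal face.

\paragraph{The policy update.}
Let $D_h$ be the Bregman divergence of $h$. Put $h^\pi(s)=h(\pi(\cdot|s))$, $D^\pi_{\pi'}(s)=D_h(\pi(\cdot|s)\,\|\,\pi'(\cdot|s))$, and $C_h=\max_\pi\max\{\|h^\pi\|,\|D^\pi_{\pi_0}\|\}<\infty$. Given critics $Q^k\in\mathbb R^\calX$, stepsizes $\eta_k>0$ and regularization parameters $\tau_k\ge0$, the actor performs
\begin{equation}
\pi_{k+1}(\cdot|s)=\arg\max_{p\in\Delta(\calA)}
\bigl\{\ip{p}{Q^k(s,\cdot)}-\tau_kh(p)-\eta_k^{-1}D_h(p\,\|\,\pi_k(\cdot|s))\bigr\}.
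\label{eq:actor}
\end{equation}
The associated value estimate, Bellman residual, and policy movement are
\[
V^{k+1}=\ip{\pi_{k+1}}{Q^k}-\tau_kh^{\pi_{k+1}},\qquad
R_k=r+\gamma PV^{k+1}-Q^k,\qquad
d_k=D^{\pi_{k+1}}_{\pi_k},\qquad \Gamma_K=\sum_{k<K}d_k.
\]
For steep maps, the usual three-point inequality is an equality.

\begin{lemma}[Three-point identity]
\label{lem:three}
Every $\pi_k$ has full support, and for every $\pi\in\Pi$,
\[
\eta_k\bigl(V^{k+1}-\ip{\pi}{Q^k}+\tau_kh^\pi\bigr)
=d_k+(1+\eta_k\tau_k)D^\pi_{\pi_{k+1}}-D^\pi_{\pi_k}.
\]
\end{lemma}

\paragraph{Selection by a secondary cost.}
For a cost $g\in\mathbb R^\calX$, define
\[
J_g(\pi)=\G^\pi\bigl[g+D^\pi_{\pi_0}\bigr]\in\mathbb R^\calS.
\]
We say that a policy minimizes a vector-valued objective if it does so at every state.

\begin{lemma}[Selection map]
\label{lem:select}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The objective $J_g$ has a unique minimizer $\Sel(g)$ over $\Pi^*$. It attains the minima in the Bellman equation
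\begin{equation}
u(s)=\min_{p\in\Delta(\calA_s^*)}\bigl\{\ip{p}{(g+\gamma Pu)(s,\cdot)}+D_h(p\,\|\,\pi_0(\cdot|s))\bigr\},
\label{eq:bellman}
\end{equation}
whose solution is $u=J_g(\Sel(g))$. The map $\Sel$ is continuous. Under Assumption~\ref{ass:sc},
$\|\Sel(g)-\Sel(g')\|_{1,\infty}\le\|g-g'\|/[\lambda(1-\gamma)]$.
\item If $T>0$ and $\hat\pi$ minimizes $T(V^*-V^\pi)+J_g(\pi)$ over $\Pi$, then
\[
\|V^*-V^{\hat\pi}\|\le\frac{2(\|g\|+C_h)}{(1-\gamma)T}.
\]
Moreover, $\|\hat\pi-\Sel(g)\|_{1,\infty}\to0$ as $T\to\infty$, uniformly over bounded sets of $g$.
\end{enumerate}
\end{lemma}

Two costs serve as references. The policy $\Sel(0)$ is the projection of $\pi_0$ that appears in \citet{muller2024}. For the second, let $\phi(s,a)=h^{\pi_0}(s)+\ip{\nabla h(\pi_0(\cdot|s))}{\one_a-\pi_0(\cdot|s)}$, so that
\begin{equation}
h^\pi=\ip{\pi}{\phi}+D^\pi_{\pi_0}.
\label{eq:phi}
\end{equation}
Then $\pi^h:=\Sel(\phi)$ minimizes $\G^\pi h^\pi$ over $\Pi^*$ and does not depend on $\pi_0$. For NPG it is the optimal policy of largest discounted entropy.

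\section{Policy Selection by Exact TD--PMD}
\label{sec:exact}

The exact method of \citet[Algorithm~1]{chen2026}, taken without regularization, combines \eqref{eq:actor} with
\begin{equation}
Q^{k+1}=Q^k+WR_k,\qquad \eta_k\equiv\eta>0,\qquad\tau_k\equiv0.
\label{eq:exact}
\end{equation}
Here $Q^0$ is arbitrary, and $W=\diag(w(s,a))$ has smallest entry $\underline w>0$ and largest entry $\overline w\le1$.

We begin with two lemmas that will also be used for Markov data. The first holds for an arbitrary sequence of critics. Starting from $T_0=0$, $g_0=0$ and $\calE_0=0$, define
\begin{equation}
\begin{aligned}
(1+\eta_k\tau_k)\,T_{k+1}&=T_k+\eta_k,\\
(1+\eta_k\tau_k)\,g_{k+1}&=g_k+\eta_kR_k-d_k+\eta_k\tau_k\phi,\\
(1+\eta_k\tau_k)\,\calE_{k+1}&=\calE_k+\eta_k(V^*-V^{k+1}).
\end{aligned}
\label{eq:recursions}
\end{equation}

\begin{lemma}[Every iterate is exactly optimal]
\label{lem:path}
For every $K\ge0$ and $\pi\in\Pi$,
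\begin{equation}
T_K(V^*-V^\pi)+J_{g_K}(\pi)=\calE_K+\G^\pi D^\pi_{\pi_K}.
\label{eq:path}
\end{equation}
In particular, $\pi_K$ minimizes the left-hand side over $\Pi$.
\end{lemma}

This lemma extends the central-path property of \citet{muller2024} to discrete time and arbitrary critics. Related telescoping arguments are used for KL-regularized value iteration \citep{azar2012,vieillard2020}. What makes the lemma effective here is that the residuals of a persistent critic telescope as well, the same cancellation that underlies the potential of \citet{chen2026}. Under \eqref{eq:exact},
\begin{equation}
T_K=\eta K,\qquad g_K=\eta W^{-1}(Q^K-Q^0)-\Gamma_K.
\label{eq:gK-exact}
\end{equation}
Thus, whether or not the MDP has ties, $\pi_K$ is exactly optimal for the reward $r-(Q^K-Q^0)/(Kw)+\Gamma_K/(\eta K)$ with the regularizer $D^\pi_{\pi_0}/(\eta K)$.

The second lemma shows that the critic is accurate once the policies are nearly optimal. Put
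\[
e_k=Q^k-Q^*,\qquad \epsilon_k=\|V^*-V^{\pi_{k+1}}\|+\tau_kC_h.
\]

\begin{lemma}[Critic tracking]
\label{lem:track}
Suppose that $Q^{k+1}=Q^k+\alpha_k\Sigma R_k+N_{k+1}-N_k$, where $\alpha_k\in(0,1]$, $N_k\in\mathbb R^\calX$, and $\Sigma$ is diagonal with entries in $(0,1]$. Let $\beta=(1-\gamma)\min_x\Sigma(x,x)$. Then, for $j\le k$,
\[
\|e_k\|\le\exp\Bigl(-\beta\sum_{i=j}^{k-1}\alpha_i\Bigr)\|e_j\|
+\frac3\beta\max_{j\le i\le k}\bigl(\|N_i-N_j\|+\epsilon_i\bigr).
\]
\end{lemma}

Define the hidden cost, the policy it selects, and the initial Bellman violation of \citet{chen2026} by
\[
g^\dagger=\eta W^{-1}(Q^*-Q^0),\qquad \pi^\dagger=\Sel(g^\dagger),\qquad
\delta_0=\frac{\|W[Q^0-r-\gamma P^{\pi_0}Q^0]_+\|}{\underline w(1-\gamma)}.
\]

\begin{theorem}[Variational principle]
\label{thm:exact}
Under \eqref{eq:exact}, $Q^k\to Q^*$ and
\begin{equation}
\pi_k\longrightarrow\pi_\infty=\Sel(g^\dagger-\Gamma),\qquad\text{where}\quad
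0\le\Gamma:=\sum_{k\ge0}d_k\le\eta\bigl(V^*-\ip{\pi_0}{Q^0}+\delta_0\bigr).
\label{eq:limit}
\end{equation}
The minimal cost is the cumulative error of the value estimates:
\begin{equation}
J_{g^\dagger-\Gamma}(\pi_\infty)=\eta\sum_{k\ge0}(V^*-V^{k+1}).
\label{eq:total}
\end{equation}
If Assumption~\ref{ass:sc} holds, then
\begin{equation}
\|\pi_\infty-\pi^\dagger\|_{1,\infty}\le\frac{\eta\,(\|V^*-\ip{\pi_0}{Q^0}\|+\delta_0)}{\lambda(1-\gamma)}.
\label{eq:close}
\end{equation}
\end{theorem}

\paragraph{Small steps do not remove the bias.}
Multiplying both $\eta$ and $W$ by $\alpha\in(0,1]$ changes neither $g^\dagger$ nor $\delta_0$. By \eqref{eq:close}, the learned policy is then $\pi^\dagger+O(\alpha)$. The bias is governed by the ratios $\eta/w(s,a)$.

\paragraph{Comparison with exact evaluation.}
Suppose instead that $Q^k=Q^{\pi_k}$, and let $U_k=V^{k+1}-V^{\pi_k}$. Then $R_k=\gamma PU_k$. Lemma~\ref{lem:three} gives $0\le d_k\le\eta U_k$, and \eqref{eq:G} gives $U_k\le\G^{\pi_{k+1}}U_k=V^{\pi_{k+1}}-V^{\pi_k}$. Hence $g_K$ converges to a vector of norm at most $\eta/(1-\gamma)$. By Lemmas~\ref{lem:select} and~\ref{lem:path}, PMD with exact evaluation converges in policy, and under Assumption~\ref{ass:sc} its limit is $\Sel(0)+O(\eta)$. The cost $g^\dagger$ is therefore caused by the persistent critic.

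\paragraph{Meaning of the hidden cost.}
Where $Q^0<Q^*$, slowly updated coordinates are penalized. Where $Q^0>Q^*$, they receive a bonus. For $Q^0=0$ and $\pi\in\Pi^*$, expanding $Q^*=Q^\pi$ as a sum of rewards gives
\[
\mathcal L(\pi):=\eta^{-1}J_{g^\dagger}(\pi)
=\E^\pi\Bigl[\sum_{t\ge0}\gamma^tr(s_t,a_t)\sum_{j\le t}\frac1{w(s_j,a_j)}\Bigm|s_0=\cdot\,\Bigr]+\eta^{-1}\G^\pi D^\pi_{\pi_0}.
\]
Each reward is charged the time that the critic needs to propagate it back along the path. If $\nu$ is stationary under $\pi$, then $(1-\gamma)\nu^\top\mathcal L(\pi)$ is the initial potential $\mathcal L_0$ of \citet{chen2026}, evaluated at $\tau=0$ with comparison policy $\pi$ and distribution $\nu$. The next corollary shows that the algorithm nearly minimizes $\mathcal L$, however large $\eta$ is.

\begin{corollary}[The potential is tight on every instance]
\label{cor:potential}
If $Q^0=0$, then for every $\eta>0$,
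\[
(1-\overline w)\,\mathcal L(\pi^\dagger)\le(1-\overline w)\,\mathcal L(\pi_\infty)
\le\sum_{k\ge0}(V^*-V^{k+1})\le\mathcal L(\pi^\dagger)=\min_{\pi\in\Pi^*}\mathcal L(\pi).
\]
\end{corollary}

The dependence on the weights is strong enough to override the geometry of the actor.

\begin{corollary}[The weights can select any interior optimal policy]
\label{cor:steer}
Fix $h$, $\pi_0$, $\eta$ and $Q^0=0$, and suppose that $V^*(s)>0$ for all $s$. For every policy $\bar\pi$ with $\operatorname{supp}\bar\pi(\cdot|s)=\calA_s^*$ for all $s$, there is a diagonal $W$ with $0<W\le I$ such that $\pi_\infty=\bar\pi$.
\end{corollary}

For NPG, the hidden cost also describes the suboptimal actions. The weights affect the constant in their decay, but not its exponent.

\begin{corollary}[Exact asymptotics of TD--NPG]
\label{cor:npg}
Let $h$ be negative Shannon entropy, $g=g^\dagger-\Gamma$, and $u=J_g(\pi_\infty)$. For every $(s,a)$,
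\[
\lim_{K\to\infty}e^{-\eta KA^*(s,a)}\pi_K(a|s)=\pi_0(a|s)\exp\bigl(u(s)-\gamma Pu(s,a)-g(s,a)\bigr).
\]
If $A^*\ne0$ and $\Delta_{\min}$ is the smallest positive entry of $-A^*$, then $e^{\eta\Delta_{\min}K}\|V^*-V^{\pi_K}\|$ has a finite positive limit.
\end{corollary}

The exponent $\eta\Delta_{\min}$ is the one known for NPG with exact evaluation; see \citet{muller2024} and the references in \citet{liwei2026a}. Corollary~\ref{cor:npg} shows that an arbitrarily slow critic preserves it.

\section{Policy Selection under Off-Policy Markov Data}
\label{sec:markov}

Now let $x_k=(s_k,a_k)$ be a single trajectory of a fixed behavior policy $\pi_b$. After the actor step \eqref{eq:actor}, the critic uses one transition:
\begin{equation}
Q^{k+1}=Q^k+\alpha_k\bigl[r(x_k)+\gamma V^{k+1}(s_{k+1})-Q^k(x_k)\bigr]\one_{x_k}.
\label{eq:online}
\end{equation}
This is Algorithm~2 of \citet{chen2026} with batches of length one, and we study its last iterate.

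\begin{assumption}[Data and parameters]
\label{ass:data}
The policy $\pi_b$ has full support, and its state chain is irreducible and aperiodic. The initial critic $Q^0$ is deterministic. The sequences $\alpha_k\in(0,1]$ and $\tau_k\in[0,1]$ are deterministic and nonincreasing, and $\eta_k=c\alpha_k$ for a fixed $c>0$.
\end{assumption}

Assumptions~\ref{ass:sc} and~\ref{ass:data} hold throughout this section. The ratio $c$ is arbitrary. Constants denoted by $C$ depend only on the MDP, $\pi_b$, $h$, $\pi_0$, $Q^0$ and $c$. Let $P_b$ be the transition matrix of $(x_k)$, let $\sigma>0$ be its stationary distribution, and let $\Sigma_b=\diag(\sigma)$. Let $Z=\sum_{t\ge0}(P_b^t-\one\sigma^\top)$ be its deviation matrix. The hidden cost, the selected policy, and the accumulated sampling error are now
\begin{equation}
g^\dagger=c\,\Sigma_b^{-1}(Q^*-Q^0),\qquad\pi^\dagger=\Sel(g^\dagger),\qquad
N_K=Q^K-Q^0-\sum_{k<K}\alpha_k\Sigma_bR_k.
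\label{eq:N}
\end{equation}

The first lemma is a version of Lemmas~4.2 and~4.3 of \citet{chen2026} that is uniform in the regularization schedule. It involves the improvement made by one actor step,
\[
U_k=\ip{\pi_{k+1}-\pi_k}{Q^k}-\tau_k(h^{\pi_{k+1}}-h^{\pi_k}).
\]

\begin{lemma}[Pathwise bounds]
\label{lem:bounds}
For all $k$, we have $\|Q^k\|+\|V^{k+1}\|+\|R_k\|\le C$, $\|d_k\|\le C\alpha_k^2$, and
\[
\|Q^{k+1}-Q^k\|+\|\pi_{k+1}-\pi_k\|_{1,\infty}+\|U_k\|\le C\alpha_k.
\]
\end{lemma}

The second applies the Poisson-equation method of \citet{benveniste1990}.

\begin{lemma}[Sampling error]
\label{lem:noise}
One can write $N_K=M_K+F_K+Y_0-Y_K$, where $M$ is a martingale, $M_0=F_0=0$, and
\[
\|M_{k+1}-M_k\|+\|Y_k\|\le C\alpha_k,\qquad
\|F_{k+1}-F_k\|\le C\bigl[\alpha_k^2+(\alpha_k-\alpha_{k+1})+\alpha_k(\tau_k-\tau_{k+1})\bigr].
\]
\end{lemma}

\begin{theorem}[Almost sure policy convergence]
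\label{thm:as}
Suppose that $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$ and $\tau_k\to0$. Then, almost surely, $Q^k\to Q^*$ and $\pi_k$ converges to a policy $\pi_\infty\in\Pi^*$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sum_k\alpha_k\tau_k<\infty$, and in particular if $\tau_k\equiv0$, then
\[
\E\|\pi_\infty-\pi^\dagger\|_{1,\infty}\le C\Bigl[\Bigl(\sum_k\alpha_k^2\Bigr)^{1/2}+\sum_k\alpha_k\tau_k\Bigr].
\]
\item If $\sum_k\alpha_k\tau_k=\infty$, then $\pi_\infty=\pi^h$ almost surely.
\end{enumerate}
\end{theorem}

By part (i), a critic initialized at zero breaks ties as if each pair $(s,a)$ carried the penalty $cQ^*(s,a)/\sigma(s,a)$, although the algorithm keeps no visit counts. Part (ii) provides a remedy when this is unwanted. For instance, with $\alpha_k=(k+1)^{-2/3}$ and $\tau_k=(k+1)^{-1/3}$, online TD--NPG converges to the optimal policy of largest discounted entropy under every admissible behavior policy. The idea of selecting a policy by vanishing regularization is that of homotopic PMD \citep{li2023homotopic}. Here it succeeds with one Markov transition per step.

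\paragraph{Constant stepsizes.}
With a constant stepsize, sampling errors keep accumulating in the hidden cost. Let $\Var_x(V^*)$ be the variance of $V^*(s')$ for $s'\sim P(\cdot|x)$. For $x,y,y'\in\calX$ define
\begin{gather*}
f(\pi;y,y')(x)=\gamma\,(\gamma P^\pi-I)(x,y)\,\bigl[V^*(y')-PV^*(y)\bigr]\,Z(y',x),\\
m(\pi)=\sum_{y,y'}\sigma(y)P_b(y,y')f(\pi;y,y'),\qquad
\Lambda=c\gamma\,\diag\Bigl(\sqrt{\Var_x(V^*)/\sigma(x)}\Bigr).
\end{gather*}
For $\ell\ge0$ and a standard Brownian motion $B$ in $\mathbb R^\calX$, consider
\begin{equation}
dX_t=-c\bigl[\ell(X_t-\phi)+\Sigma_b^{-1}m(\Sel(X_t))\bigr]dt+\Lambda\,dB_t,\qquad X_0=g^\dagger.
\label{eq:sde}
\end{equation}
Since $m$ is affine and $\Sel$ is Lipschitz, this equation has a unique global solution.

\begin{theorem}[Diffusion on the optimal set]
\label{thm:sde}
Fix $\ell\ge0$, take $\alpha_k\equiv\alpha$ and $\tau_k\equiv\ell\alpha$, and let $\alpha\to0$.
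\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If integers $k_\alpha$ satisfy $\alpha k_\alpha\to\infty$ and $\alpha^2k_\alpha\to0$, then $\pi_{k_\alpha}\to\pi^\dagger$ in probability.
\item For $0<t_0<t_1$, the process $(\pi_{\lfloor t/\alpha^2\rfloor})_{t\in[t_0,t_1]}$ converges in law to $(\Sel(X_t))_{t\in[t_0,t_1]}$ in the Skorokhod topology.
\end{enumerate}
\end{theorem}

Three effects act on the time scale $\alpha^{-2}$. Regularization pulls the cost toward $\phi$. Transition noise perturbs it, with a variance inversely proportional to coverage. The drift $m$ comes from the correlation between a TD error and the coordinates visited afterwards, which is the mechanism behind the stationary bias studied by \citet{huo2023}. If the transitions are deterministic, then $m=0$, $\Lambda=0$, and $X_t=\phi+e^{-c\ell t}(g^\dagger-\phi)$. In that case the limiting policy stays at $\pi^\dagger$ for $\ell=0$, and moves from $\pi^\dagger$ to $\pi^h$ for $\ell>0$.

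Slow diffusion along a manifold of equilibria is a known phenomenon \citep{katzenberger1991}, and \citet{liwangarora2022} use it to describe the implicit bias of stochastic gradient descent. Our proof works directly with the cost $g_K$, so it needs no smoothness of the dynamics at the boundary of the simplex, where $\Pi^*$ usually lies.

\section{Closed-Form Examples}
\label{sec:examples}

In the following examples the transitions do not depend on the action and all policies are optimal. By \eqref{eq:bellman}, adding a function of the state to $g$ does not change $\Sel(g)$. For NPG, $\Sel(g)(a|s)\propto\pi_0(a|s)e^{-g(s,a)}$. There are two actions, and $\pi_0$ is uniform.

\subsection{Exact updates}

\paragraph{The bias can be large.}
Take one state, $r\equiv1$, $\gamma=0.9$, and $W=\eta\,\diag(0.6,0.4)$ with any $\eta\le1$. NPG with exact evaluation stays uniform. For TD--NPG with $Q^0=0$, Theorem~\ref{thm:exact} gives
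\[
\frac{\pi_\infty(a_1)}{\pi_\infty(a_2)}=\exp\Bigl(\frac{10}{0.4}-\frac{10}{0.6}\Bigr)=e^{25/3}>4000.
\]
With $Q^0\equiv20$, the odds are the same in favor of $a_2$.

\paragraph{Steepness cannot be dropped.}
Take $h(p)=\frac12\|p\|_2^2$, one state, $r\equiv1$, $\gamma=0$, $\eta=4$, $Q^0=(0,\frac12)$ and $W=\diag(1,\frac12)$. Then $g^\dagger=(4,4)$, so \eqref{eq:limit} would predict the uniform policy. In fact, $\pi_{k+1}(a_1)$ is the projection of $\pi_k(a_1)+2[Q^k(a_1)-Q^k(a_2)]$ onto $[0,1]$. The first step is truncated at $0$, and step $k\ge1$ adds $2^{-k}$. Hence $\pi_k(a_1)\to1$.

\subsection{Markov data}

Let $P(\cdot|s,a)=\nu$ for a full-support distribution $\nu$, and let $r(s,a)=r(s)$ be nonconstant with mean $\bar r$ under $\nu$. Use NPG with $\gamma>0$, $Q^0=0$ and $\ell=0$. Then $Z=I-\one\sigma^\top$, the function $V^*-r$ is constant, and
\[
m(\pi)(s,a)=\gamma\sigma(s,a)\,(r(s)-\bar r)\,\bigl[\gamma(P^\pi\sigma)(s,a)-\sigma(s,a)\bigr],
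\]
where $P^\pi\sigma$ is a constant vector. Fix $s$ and put $\sigma_i=\sigma(s,a_i)$. The limiting log-odds of $a_1$ against $a_2$ equal $X_t(s,a_2)-X_t(s,a_1)$, which is
\[
cV^*(s)\Bigl(\frac1{\sigma_2}-\frac1{\sigma_1}\Bigr)
-c\gamma(r(s)-\bar r)(\sigma_1-\sigma_2)\,t
+c\gamma\sqrt{\Var_\nu(r)\Bigl(\frac1{\sigma_1}+\frac1{\sigma_2}\Bigr)}\;\widetilde B_t
\]
for a scalar Brownian motion $\widetilde B$. If $\sigma_1>\sigma_2$ and $r(s)>\bar r$, the limiting policy first prefers the frequently sampled action and eventually concentrates on the rare one. If $\sigma_1=\sigma_2$, it never settles, and the fraction of $[0,t]$ during which it prefers $a_1$ follows the arcsine law.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

A persistent TD critic gives PMD a secondary objective, whose cost is the distance each critic coordinate must travel divided by the rate at which it is updated. This objective determines the limit of the exact method and, up to a controlled error, that of the online method. It also supplies the coordinates in which constant-stepsize learning becomes a diffusion.

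The correction $\Gamma$ is bounded here but not computed, and the constants in Section~\ref{sec:markov} are not optimized. We do not know the selection rule for Euclidean geometry, where the projection discards part of the history. Behavior policies that follow the actor are also not covered, since the residuals no longer telescope when the weights vary.

\begin{thebibliography}{99}\small

\bibitem[Azar et~al.(2012)]{azar2012}
M.~G. Azar, V.~G\'omez, and H.~J. Kappen. Dynamic policy programming. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Benveniste et~al.(1990)]{benveniste1990}
A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Chen et~al.(2026)]{chen2026}
Q.~Chen, W.~Li, Y.~Sun, and K.~Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.

\bibitem[Ethier and Kurtz(1986)]{ethier1986}
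S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Geist et~al.(2019)]{geist2019}
M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.

\bibitem[Hamza and Chen(2026)]{hamza2026}
I.~Hamza and Z.~Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

\bibitem[Hu et~al.(2022)]{hu2022}
Y.~Hu, Z.~Ji, and M.~Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. In \emph{ICLR}, 2022.

\bibitem[Huo et~al.(2023)]{huo2023}
D.~Huo, Y.~Chen, and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. In \emph{ACM SIGMETRICS}, 2023.

\bibitem[Katzenberger(1991)]{katzenberger1991}
G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Annals of Probability}, 19, 1991.

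\bibitem[Lan(2023)]{lan2023}
G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.

\bibitem[Li and Wei(2026a)]{liwei2026a}
W.~Li and K.~Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026.

\bibitem[Li and Wei(2026b)]{liwei2026b}
W.~Li and K.~Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

\bibitem[Li et~al.(2025)]{li2025markov}
W.~Li, H.~Chen, J.~Liu, and K.~Wei. Policy mirror descent with temporal difference learning: Sample complexity under online Markov data. arXiv:2512.24056, 2025.

\bibitem[Li et~al.(2023)]{li2023homotopic}
Y.~Li, G.~Lan, and T.~Zhao. Homotopic policy mirror descent: Policy convergence, algorithmic regularization, and improved sample complexity. \emph{Mathematical Programming}, 2023.

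\bibitem[Li et~al.(2022)]{liwangarora2022}
Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.

\bibitem[Liu et~al.(2025)]{liu2025}
J.~Liu, W.~Li, and K.~Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.

\bibitem[M\"uller and Cayci(2024)]{muller2024}
J.~M\"uller and S.~Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Vieillard et~al.(2020)]{vieillard2020}
N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos, and M.~Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. In \emph{NeurIPS}, 2020.

\bibitem[Xiao(2022)]{xiao2022}
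L.~Xiao. On the convergence rates of policy gradient methods. \emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:setting}}

\subsection{Proof of Lemma~\ref{lem:three}}

Assume inductively that $\pi_k$ has full support. Fix $s$, and let $\psi$ be $\eta_k$ times the objective in \eqref{eq:actor}. Then $\psi$ is an affine function minus $(1+\eta_k\tau_k)h$, so $h$ has a subgradient at the maximizer. A steep convex function has no subgradient at a relative boundary point \citep[Theorem~26.1]{rockafellar1970}. Hence the maximizer is interior and the gradient of $\psi$ vanishes there. It follows that
\[
\psi(\pi_{k+1}(\cdot|s))-\psi(p)=(1+\eta_k\tau_k)D_h(p\,\|\,\pi_{k+1}(\cdot|s))\qquad\text{for all }p\in\Delta(\calA).
\]
Taking $p=\pi(\cdot|s)$ and expanding $\psi$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

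\paragraph{Step 1: Existence, uniqueness, and the Lipschitz bound.}
The right-hand side of \eqref{eq:bellman} is a $\gamma$-contraction in $u$, so there is a unique solution. Each statewise objective is $h$ plus an affine function and has a unique minimizer. For $\pi\in\Pi^*$, \eqref{eq:G} gives
\[
J_g(\pi)-u=\G^\pi\bigl[\ip{\pi}{g+\gamma Pu}+D^\pi_{\pi_0}-u\bigr].
\]
The bracket is nonnegative, and it vanishes identically exactly when $\pi$ attains all the minima in \eqref{eq:bellman}. This proves existence and uniqueness.

For two costs $g,g'$, contraction gives $\|u-u'\|\le\|g-g'\|/(1-\gamma)$. The vectors $g+\gamma Pu$ and $g'+\gamma Pu'$ therefore differ by at most the same amount. Under Assumption~\ref{ass:sc}, adding the two strong-convexity inequalities at the minimizers $p,p'$ gives $\lambda\|p-p'\|_1^2\le\|p-p'\|_1\|g-g'\|/(1-\gamma)$.

\paragraph{Step 2: The value bound.}
Comparing $\hat\pi$ with any $\pi\in\Pi^*$ gives
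\begin{equation}
0\le T(V^*-V^{\hat\pi})\le J_g(\pi)-J_g(\hat\pi)\le\frac{2(\|g\|+C_h)}{1-\gamma}.
\label{eq:compare}
\end{equation}

\paragraph{Step 3: Limits.}
Suppose that $g^n\to g$, that $\pi^n\to\bar\pi\in\Pi^*$, and that $J_{g^n}(\pi^n)\le J_{g^n}(\Sel(g))$. Joint continuity gives $J_g(\bar\pi)\le J_g(\Sel(g))$, so $\bar\pi=\Sel(g)$. Since $\Pi^*$ is compact, applying this to convergent subsequences of $\Sel(g^n)$ shows that $\Sel$ is continuous.

Now let $\hat\pi^n$ be minimizers as in (ii), with $T^n\to\infty$ and $g^n$ bounded. Every subsequence has a further subsequence along which $g^n\to g$ and $\hat\pi^n$ converges. By \eqref{eq:compare}, the preceding observation applies, so $\hat\pi^n$ and $\Sel(g^n)$ both tend to $\Sel(g)$. This proves the uniform convergence. \qed

\section{Proofs for Section~\ref{sec:exact}}

We first record three identities that hold for any sequence of critics. Let $U_k=\ip{\pi_{k+1}-\pi_k}{Q^k}-\tau_k(h^{\pi_{k+1}}-h^{\pi_k})$. Lemma~\ref{lem:three} with $\pi=\pi_k$ gives
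\begin{equation}
\eta_kU_k=d_k+(1+\eta_k\tau_k)D^{\pi_k}_{\pi_{k+1}}\ge d_k\ge0.
\label{eq:U}
\end{equation}
The definitions of $V^{k+1}$ and $R_k$ give
\begin{align}
V^{k+2}-V^{k+1}&=U_{k+1}+\ip{\pi_{k+1}}{Q^{k+1}-Q^k}+(\tau_k-\tau_{k+1})h^{\pi_{k+1}},
\label{eq:dV}\\
R_{k+1}-R_k&=(\gamma P^{\pi_{k+1}}-I)(Q^{k+1}-Q^k)+\gamma P\bigl[U_{k+1}+(\tau_k-\tau_{k+1})h^{\pi_{k+1}}\bigr].
\label{eq:dR}
\end{align}

\subsection{Proof of Lemma~\ref{lem:path}}

Write $R_k=r-(V^{k+1}-\gamma PV^{k+1})+(V^{k+1}-Q^k)$ and apply $\eta_k\G^\pi$. By \eqref{eq:G} and Lemma~\ref{lem:three},
\begin{equation}
\eta_k\G^\pi R_k=\eta_k(V^\pi-V^{k+1})
+\G^\pi\bigl[d_k+(1+\eta_k\tau_k)D^\pi_{\pi_{k+1}}-D^\pi_{\pi_k}-\eta_k\tau_kh^\pi\bigr].
\label{eq:onestep}
\end{equation}
Let $\Psi_k=T_k(V^*-V^\pi)+\G^\pi[g_k+D^\pi_{\pi_0}-D^\pi_{\pi_k}]-\calE_k$. By \eqref{eq:recursions} and \eqref{eq:phi},
\[
(1+\eta_k\tau_k)\Psi_{k+1}-\Psi_k=\eta_k(V^{k+1}-V^\pi)
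+\G^\pi\bigl[\eta_kR_k-d_k+\eta_k\tau_kh^\pi+D^\pi_{\pi_k}-(1+\eta_k\tau_k)D^\pi_{\pi_{k+1}}\bigr].
\]
The right-hand side is zero by \eqref{eq:onestep}. Since $\Psi_0=0$, all $\Psi_k$ vanish, which is \eqref{eq:path}. Finally, $\calE_K$ does not depend on $\pi$, and $\G^\pi D^\pi_{\pi_K}\ge0$ with equality at $\pi=\pi_K$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

We have $V^{i+1}-V^*=\ip{\pi_{i+1}}{e_i}+\ip{\pi_{i+1}}{A^*}-\tau_ih^{\pi_{i+1}}$ and $R_i=\gamma P(V^{i+1}-V^*)-e_i$. By \eqref{eq:pdl},
\begin{equation}
\|V^{i+1}-V^*\|\le\|e_i\|+\epsilon_i,\qquad
R_i=(\gamma P^{\pi_{i+1}}-I)e_i+\rho_i\quad\text{with }\|\rho_i\|\le\epsilon_i.
\label{eq:Rsmall}
\end{equation}
Let $\mu$ be the maximum in the statement, and put $\tilde e_i=e_i-(N_i-N_j)$. For $j\le i<k$,
\[
\tilde e_{i+1}=\bigl[I-\alpha_i\Sigma+\gamma\alpha_i\Sigma P^{\pi_{i+1}}\bigr]\tilde e_i
+\alpha_i\Sigma\bigl[(\gamma P^{\pi_{i+1}}-I)(N_i-N_j)+\rho_i\bigr].
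\]
The first matrix is nonnegative with row sums at most $1-\beta\alpha_i$. Hence $\|\tilde e_{i+1}\|\le(1-\beta\alpha_i)\|\tilde e_i\|+2\alpha_i\mu$, and induction gives
\[
\|\tilde e_k\|\le\prod_{i=j}^{k-1}(1-\beta\alpha_i)\,\|e_j\|+\frac{2\mu}\beta.
\]
The claim follows from $\|e_k\|\le\|\tilde e_k\|+\mu$ and $\beta\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Step 1: Total policy movement.}
Each coordinate of $Q^{k+1}$ is a convex combination of the corresponding coordinates of $Q^k$ and $r+\gamma P^{\pi_{k+1}}Q^k$. Hence $\|Q^k\|\le\max\{\|Q^0\|,(1-\gamma)^{-1}\}$.

We next use the Bellman-violation argument of \citet[Lemma~3.1]{chen2026}. Let $q=1-\underline w(1-\gamma)$. By \eqref{eq:dR} and $U_{k+1}\ge0$,
\[
WR_{k+1}\ge(I-W+\gamma WP^{\pi_{k+1}})\,WR_k,
\]
where the matrix is nonnegative with row sums at most $q$. Also, $U_0\ge0$ gives $R_0\ge r+\gamma P^{\pi_0}Q^0-Q^0$, so $WR_0\ge-(1-q)\delta_0\one$. By induction,
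\begin{equation}
Q^{k+1}-Q^k=WR_k\ge-(1-q)q^k\delta_0\one.
\label{eq:monotone}
\end{equation}
Sum \eqref{eq:dV} over $k<K$ and add $U_0=V^1-\ip{\pi_0}{Q^0}$. With \eqref{eq:U} and \eqref{eq:monotone}, this yields
\begin{equation}
\eta^{-1}\Gamma_{K+1}\le\sum_{k\le K}U_k\le V^{K+1}-\ip{\pi_0}{Q^0}+\delta_0.
\label{eq:Gamma}
\end{equation}
Thus $\Gamma_K$ increases to a finite limit $\Gamma$.

\paragraph{Step 2: Convergence.}
By \eqref{eq:gK-exact}, $g_K$ is bounded and $T_K\to\infty$. Lemmas~\ref{lem:path} and~\ref{lem:select}(ii) give $\epsilon_k\to0$. Apply Lemma~\ref{lem:track} with $\alpha_k=1$, $\Sigma=W$ and $N_k=0$. Letting first $k\to\infty$ and then $j\to\infty$ shows that $Q^k\to Q^*$. Therefore $g_K\to g^\dagger-\Gamma$, and Lemma~\ref{lem:select} gives $\pi_K\to\Sel(g^\dagger-\Gamma)$. By \eqref{eq:Rsmall}, $V^{K+1}\to V^*$, so \eqref{eq:Gamma} gives the bound in \eqref{eq:limit}. The Lipschitz bound for $\Sel$ then gives \eqref{eq:close}.

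\paragraph{Step 3: Cumulative error.}
Taking $\pi=\pi_K$ and $\pi=\pi_\infty$ in \eqref{eq:path} gives
\[
J_{g_K}(\pi_K)\le\calE_K\le J_{g_K}(\pi_\infty).
\]
Both bounds converge to $J_{g^\dagger-\Gamma}(\pi_\infty)$, and $\calE_K=\eta\sum_{k<K}(V^*-V^{k+1})$. This proves \eqref{eq:total}. \qed

\subsection{Proof of Corollary~\ref{cor:potential}}

Since $Q^0=0$ and $r\ge0$, we have $\delta_0=0$ and $0\le\Gamma\le\eta V^*$. For $a\in\calA_s^*$ we have $g^\dagger(s,a)=\eta V^*(s)/w(s,a)$, so $0\le\Gamma(s)\le\overline w\,g^\dagger(s,a)$. As $D^\pi_{\pi_0}\ge0$,
\[
(1-\overline w)J_{g^\dagger}(\pi)\le J_{g^\dagger-\Gamma}(\pi)\le J_{g^\dagger}(\pi)\qquad(\pi\in\Pi^*).
\]
Use the left inequality at $\pi_\infty$ and the right one at $\pi^\dagger$. The claim follows from \eqref{eq:total}, because $\pi_\infty$ minimizes $J_{g^\dagger-\Gamma}$ and $\pi^\dagger$ minimizes $J_{g^\dagger}$. \qed

\subsection{Proof of Corollary~\ref{cor:steer}}

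\paragraph{Step 1: Continuity of $\Gamma$ in $W$.}
For fixed $k$, the iterates $\pi_k$ and $Q^k$ are continuous in $W$, because the maximizer in \eqref{eq:actor} is unique and $\nabla h$ is continuous on the relative interior. Since $\delta_0=0$, \eqref{eq:monotone} and \eqref{eq:dV} give $U_{k+1}\le V^{k+2}-V^{k+1}$. Hence, by \eqref{eq:U},
\[
\Gamma_{K+1}\le\Gamma\le\Gamma_{K+1}+\eta(V^*-V^{K+1}).
\]
Both bounds are continuous in $W$ and converge to $\Gamma$. Thus each coordinate of $\Gamma=\Gamma(W)$ is both a supremum and an infimum of continuous functions, and is continuous.

\paragraph{Step 2: A fixed point.}
The convex function $D_h(\cdot\,\|\,\pi_0(\cdot|s))$ on $\Delta(\calA_s^*)$ has a supporting affine function at the relative interior point $\bar\pi(\cdot|s)$. Affine functions on a simplex are restrictions of linear ones. So there is $\bar g\in\mathbb R^\calX$ with $\ip{\pi}{\bar g}+D^\pi_{\pi_0}\ge0$ for all $\pi\in\Pi^*$ and equality at $\bar\pi$. Consequently $\Sel(\bar g+\kappa\one)=\bar\pi$ for every constant $\kappa$.

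Take $\kappa=\|\bar g\|+\eta\|V^*\|$. For $y$ in the box $\{y\in\mathbb R^\calS:0\le y\le\eta V^*\}$, define $W_y$ by
\[
w_y(s,a)=\frac{\eta V^*(s)}{\kappa+\bar g(s,a)+y(s)}\in(0,1]\quad(a\in\calA_s^*),\qquad w_y(s,a)=1\quad(a\notin\calA_s^*).
\]
By Step~1 and \eqref{eq:limit}, $y\mapsto\Gamma(W_y)$ maps the box continuously into itself. Brouwer's theorem provides a fixed point. For the corresponding weights, $g^\dagger-\Gamma=\bar g+\kappa\one$ on all optimal pairs. Since $\Sel$ depends only on these coordinates, $\pi_\infty=\bar\pi$. \qed

\subsection{Proof of Corollary~\ref{cor:npg}}

Here $D_h(\one_a\,\|\,p)=-\log p(a)$. Applying Lemma~\ref{lem:three} to deterministic policies gives $\log(\pi_{k+1}/\pi_k)=d_k+\eta(Q^k-V^{k+1})$ on $\calX$. By the definition of $R_k$,
\[
Q^k-V^{k+1}=A^*+(V^*-V^{k+1})-\gamma P(V^*-V^{k+1})-R_k.
\]
Summing over $k<K$ yields
\[
\log(\pi_K/\pi_0)=\eta KA^*+\calE_K-\gamma P\calE_K-g_K.
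\]
The first claim follows from $\calE_K\to u$ and $g_K\to g$. It implies that $-e^{\eta\Delta_{\min}K}\ip{\pi_K}{A^*}$ converges to a nonzero vector $v\ge0$. By \eqref{eq:pdl}, $e^{\eta\Delta_{\min}K}(V^*-V^{\pi_K})\to\G^{\pi_\infty}v\ge v$. \qed

\section{Proofs for Section~\ref{sec:markov}}

Let $\mathcal H_k$ be the $\sigma$-field generated by $x_0,\dots,x_k$. The quantities $Q^k$, $\pi_{k+1}$, $V^{k+1}$ and $R_k$ are $\mathcal H_k$-measurable. By \eqref{eq:N}, Lemma~\ref{lem:track} applies on every sample path with $\Sigma=\Sigma_b$, and
\begin{equation}
G_K:=\sum_{k<K}(\eta_kR_k-d_k)=g^\dagger+c\,\Sigma_b^{-1}(e_K-N_K)-\Gamma_K.
\label{eq:GK}
\end{equation}
Let $b_K=\prod_{k<K}(1+\eta_k\tau_k)\ge1$, so that $b_K=1+\sum_{k<K}b_k\eta_k\tau_k$. Multiply \eqref{eq:recursions} by $b_k$, sum over $k<K$, and use summation by parts. This gives
\begin{equation}
g_K=G_K+\sum_{k=1}^K\frac{b_k-b_{k-1}}{b_K}\,(\phi-G_k),\qquad
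\frac1{T_K}=\frac{1+\sum_{k<K}b_k\eta_k\tau_k}{\sum_{k<K}b_k\eta_k}.
\label{eq:abel}
\end{equation}
The weights in the first sum are nonnegative and add up to $1-1/b_K$.

\subsection{Proof of Lemma~\ref{lem:bounds}}

Let $\bar Q=\max\{\|Q^0\|,(1+C_h)/(1-\gamma)\}$. If $\|Q^k\|\le\bar Q$, the TD target has absolute value at most $1+\gamma(\bar Q+C_h)\le\bar Q$. Induction gives $\|Q^k\|\le\bar Q$ for all $k$. The bounds on $V^{k+1}$, $R_k$ and $Q^{k+1}-Q^k$ follow.

Fix $s$ and omit it from the notation. Let $\theta_0=\nabla h(\pi_0)$ and $\theta_{k+1}=(\theta_k+\eta_kQ^k)/(1+\eta_k\tau_k)$. By the first-order condition for \eqref{eq:actor}, $\theta_k$ equals $\nabla h(\pi_k)$ up to a multiple of $\one$. The vector $\tau_k\theta_{k+1}$ is a convex combination of $\tau_k\theta_k$ and $Q^k$. Since $\tau_{k+1}\le\tau_k\le1$, it follows that $\tau_k\|\theta_k\|\le\max\{\|\theta_0\|,\bar Q\}$ for all $k$. Convexity of $h$ now gives
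\[
U_k\le\ip{\pi_{k+1}-\pi_k}{Q^k-\tau_k\theta_k}\le C\|\pi_{k+1}-\pi_k\|_1.
\]
On the other hand, \eqref{eq:U} and strong convexity give $\eta_kU_k\ge\lambda\|\pi_{k+1}-\pi_k\|_1^2$. Hence $\|\pi_{k+1}-\pi_k\|_1$ and $U_k$ are at most $C\alpha_k$, and $d_k\le\eta_kU_k\le C\alpha_k^2$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Define the bounded martingale differences
\[
\xi_{k+1}=\gamma\bigl[V^{k+1}(s_{k+1})-PV^{k+1}(x_k)\bigr],\qquad
\zeta_{k+1}(x)=Z(x_{k+1},x)-(P_bZ)(x_k,x).
\]
The update \eqref{eq:online} reads $Q^{k+1}-Q^k=\alpha_k[R_k(x_k)+\xi_{k+1}]\one_{x_k}$, so
\[
(N_{k+1}-N_k)(x)=\alpha_k\bigl[\one_{x_k}(x)-\sigma(x)\bigr]R_k(x)+\alpha_k\xi_{k+1}\one_{x_k}(x).
\]
Since $Z-P_bZ=I-\one\sigma^\top$, the bracket equals $Z(x_k,x)-Z(x_{k+1},x)+\zeta_{k+1}(x)$. The decomposition therefore holds with
\begin{align}
Y_k(x)&=\alpha_kZ(x_k,x)R_k(x),\notag\\
(M_{k+1}-M_k)(x)&=\alpha_k\bigl[\zeta_{k+1}(x)R_k(x)+\xi_{k+1}\one_{x_k}(x)\bigr],\label{eq:M}\\
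(F_{k+1}-F_k)(x)&=Z(x_{k+1},x)\bigl[\alpha_{k+1}R_{k+1}(x)-\alpha_kR_k(x)\bigr].\label{eq:F}
\end{align}
By \eqref{eq:dR} and Lemma~\ref{lem:bounds}, $\|R_{k+1}-R_k\|\le C(\alpha_k+\tau_k-\tau_{k+1})$. Together with $\|R_k\|\le C$, this gives the stated bounds. \qed

\subsection{Proof of Theorem~\ref{thm:as}}

Put $v=(\sum_k\alpha_k^2)^{1/2}\ge\alpha_0$. By Lemma~\ref{lem:noise}, $M$ is bounded in $L^2$, $F$ has total variation at most $C(v+v^2)$, and $Y_k\to0$. Hence $N_K$ converges almost surely to a limit $N_\infty$. Doob's inequality and Lemma~\ref{lem:bounds} give
\begin{equation}
\E\sup_K\|N_K\|\le C(v+v^2),\qquad\|\Gamma\|\le Cv^2,\quad\text{where }\Gamma=\lim_K\Gamma_K.
\label{eq:v}
\end{equation}

Fix a sample path on which $N_K$ converges. By \eqref{eq:GK} and \eqref{eq:abel}, $G_K$ and $g_K$ are bounded. Since $\sum_kb_k\eta_k=\infty$ and $\tau_k\to0$, \eqref{eq:abel} also gives $T_K\to\infty$. Lemmas~\ref{lem:path} and~\ref{lem:select}(ii) show that $\epsilon_k\to0$ and $\pi_K-\Sel(g_K)\to0$. Letting $k\to\infty$ and then $j\to\infty$ in Lemma~\ref{lem:track} gives $e_k\to0$. Therefore
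\[
G_K\longrightarrow G_\infty=g^\dagger-c\,\Sigma_b^{-1}N_\infty-\Gamma.
\]

If $\sum_k\alpha_k\tau_k=\infty$, then $b_K\to\infty$. Each weight in \eqref{eq:abel} tends to zero and their sum tends to one. Hence $g_K\to G_\infty+(\phi-G_\infty)=\phi$, and $\pi_K\to\Sel(\phi)=\pi^h$.

If $\kappa:=\sum_k\alpha_k\tau_k<\infty$, then $b_K\to b_\infty\le e^{c\kappa}$. The series in \eqref{eq:abel} converges absolutely, so $g_K$ has a limit $g_\infty$ and $\pi_K\to\Sel(g_\infty)$. Since $1-1/b_\infty\le c\kappa$,
\[
\|g_\infty-g^\dagger\|\le C\|N_\infty\|+\|\Gamma\|+c\kappa\bigl(\|\phi\|+\sup_K\|G_K\|\bigr).
\]
For $v\le1$, the expectation of the right-hand side is at most $C(v+\kappa)$ by \eqref{eq:GK} and \eqref{eq:v}. Part (i) follows because $\Sel$ is Lipschitz. For $v>1$ it is trivial, since any two policies are at distance at most $2$. \qed

\subsection{Proof of Theorem~\ref{thm:sde}}

Fix $t_1>0$ and integers $k_\alpha$ with $\alpha k_\alpha\to\infty$. For part (ii), take $k_\alpha=\lfloor t_0/\alpha^2\rfloor$. Set
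\[
n=\lfloor t_1/\alpha^2\rfloor,\qquad L=\lfloor\min\{k_\alpha/2,\alpha^{-3/2}\}\rfloor,\qquad
\hat g_k=g_k-c\,\Sigma_b^{-1}e_k.
\]
Then $\alpha L\to\infty$, $\alpha^2L\le\sqrt\alpha$, and $\hat g_0=g^\dagger$. Constants may now depend on $t_1$ and $\ell$. We write $o_P(1)$ for a term whose largest norm over $K\le n$ tends to zero in probability.

\paragraph{Step 1: The policy is determined by the cost.}
By Lemma~\ref{lem:noise}, $\|F_{k+1}-F_k\|\le C\alpha^2$. Doob's inequality gives $\E\max_{K\le n+1}\|N_K\|\le C$, and Lemma~\ref{lem:bounds} gives $\|\Gamma_{n+1}\|\le C$. By \eqref{eq:GK} and \eqref{eq:abel},
\begin{equation}
\E\max_{K\le n+1}\|g_K\|\le C,\qquad\frac1{T_K}\le\ell\alpha+\frac1{c\alpha K}.
\label{eq:tight}
\end{equation}
Lemmas~\ref{lem:path} and~\ref{lem:select}(ii) then show that $\max_{L\le k\le n}(\epsilon_k+\|\pi_k-\Sel(g_k)\|_{1,\infty})\to0$ in probability.

For $j<i\le\min\{j+L,n\}$ and $\varepsilon>0$, the Azuma--Hoeffding inequality gives
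\[
\mathbb P(\|M_i-M_j\|>\varepsilon)\le2|\calX|\exp\bigl(-\varepsilon^2/(C\sqrt\alpha)\bigr).
\]
The remaining part of $N_i-N_j$ has norm at most $C\sqrt\alpha$. There are at most $n^2$ such pairs, so $\max_{i,j}\|N_i-N_j\|\to0$ in probability. Applying Lemma~\ref{lem:track} with $j=k-L$ gives $\max_{2L\le k\le n}\|e_k\|\to0$ in probability.

Let $z_k=\|e_k\|+\epsilon_k+\|\pi_k-\Sel(\hat g_k)\|_{1,\infty}$, which is at most $C$. Since $\Sel$ is Lipschitz and $\alpha^2L\to0$, we conclude that
\begin{equation}
\max_{2L\le k\le n}z_k\to0\ \text{ in probability},\qquad\alpha^2\sum_{k\le n}\E z_k\to0.
\label{eq:z}
\end{equation}

\paragraph{Step 2: Policy movement is negligible.}
We have
\[
U_k=\ip{\pi_{k+1}-\pi_k}{Q^*}-\ell\alpha(h^{\pi_{k+1}}-h^{\pi_k})+\ip{\pi_{k+1}-\pi_k}{e_k}.
\]
The first two terms telescope, and the last is at most $C\alpha z_k$ by Lemma~\ref{lem:bounds}. Since $U_k\ge0$, summing also over states gives
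\begin{equation}
\alpha\sum_{k\le n}\E\|U_k\|\le C\alpha+C\alpha^2\sum_{k\le n}\E z_k\to0.
\label{eq:Usum}
\end{equation}
By \eqref{eq:U}, $\Gamma_K=o_P(1)$.

\paragraph{Step 3: The martingale term.}
Let $\xi^*_{k+1}=\gamma[V^*(s_{k+1})-PV^*(x_k)]$ and $M^*_K=\alpha\sum_{k<K}\xi^*_{k+1}\one_{x_k}$. By \eqref{eq:Rsmall},
\begin{equation}
\|R_k\|+|\xi_{k+1}-\xi^*_{k+1}|\le Cz_k.
\label{eq:xi}
\end{equation}
By \eqref{eq:M}, Doob's inequality and \eqref{eq:z},
\[
\E\max_{K\le n}\|M_K-M_K^*\|^2\le C\alpha^2\sum_{k\le n}\E z_k^2\to0.
\]
The predictable covariation of $M^*_{\lfloor t/\alpha^2\rfloor}$ is diagonal. By the ergodic theorem, its entry at $x$ converges in probability to $t\gamma^2\sigma(x)\Var_x(V^*)$.

We use the martingale functional central limit theorem \citep[Chapter~7, Theorem~1.4]{ethier1986} in the following form. Suppose that martingales start at zero, that their jumps are bounded by constants tending to zero, and that their predictable covariations converge in probability to $t\Omega$ for every $t$. Then they converge in law to Brownian motion with covariance $\Omega$. Consequently
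\begin{equation}
\bigl(-c\,\Sigma_b^{-1}M_{\lfloor t/\alpha^2\rfloor}\bigr)_{t\le t_1}\Longrightarrow(\Lambda B_t)_{t\le t_1}.
\label{eq:fclt}
\end{equation}

\paragraph{Step 4: The drift term.}
By \eqref{eq:xi}, $\|Q^{k+1}-Q^k-\alpha\xi^*_{k+1}\one_{x_k}\|\le C\alpha z_k$. Insert this and \eqref{eq:dR} into \eqref{eq:F}. By \eqref{eq:z} and \eqref{eq:Usum},
\[
F_K=\alpha^2\sum_{k<K}f(\pi_{k+1};x_k,x_{k+1})+o_P(1).
\]
Divide time into blocks of length $L'=\lceil\alpha^{-1/2}\rceil$. The functions $f$ and $m$ are bounded and Lipschitz in $\pi$, and the policy moves by at most $C\sqrt\alpha$ within a block. On a complete block, the average of $f(\pi_{k+1};x_k,x_{k+1})-m(\pi_k)$ therefore has norm at most $C(\sqrt\alpha+\chi)$. Here $\chi$ is the $\ell_1$ distance between the empirical law of the pairs $(x_k,x_{k+1})$ in the block and their stationary law $\sigma(y)P_b(y,y')$.

By the Markov property and the ergodic theorem, $\E\chi\to0$ as $L'\to\infty$, uniformly over the finitely many possible starting points of a block. An incomplete block contributes at most $C\alpha^2L'$. Summing over blocks, and then using \eqref{eq:z}, we obtain
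\begin{equation}
F_K=\alpha^2\sum_{k<K}m(\pi_k)+o_P(1)=\alpha^2\sum_{k<K}m(\Sel(\hat g_k))+o_P(1).
\label{eq:drift}
\end{equation}

\paragraph{Step 5: Passage to the limit.}
Summing \eqref{eq:recursions} directly gives $g_K=G_K-c\ell\alpha^2\sum_{k=1}^K(g_k-\phi)$. By \eqref{eq:tight} and \eqref{eq:z}, replacing this sum by $\sum_{k<K}(\hat g_k-\phi)$ changes the right-hand side by $o_P(1)$. Let $\mathsf b(g)=-c[\ell(g-\phi)+\Sigma_b^{-1}m(\Sel(g))]$. Combining \eqref{eq:GK}, Lemma~\ref{lem:noise}, Step~2 and \eqref{eq:drift} yields
\[
\hat g_K=g^\dagger-c\,\Sigma_b^{-1}M_K+\alpha^2\sum_{k<K}\mathsf b(\hat g_k)+o_P(1).
\]
By \eqref{eq:tight} and \eqref{eq:fclt}, the process $X^\alpha_t=\hat g_{\lfloor t/\alpha^2\rfloor}$ thus satisfies
\[
X_t^\alpha=\Xi_t^\alpha+\int_0^t\mathsf b(X_u^\alpha)\,du\quad(t\le t_1),\qquad\text{where}\quad\Xi^\alpha\Longrightarrow g^\dagger+\Lambda B.
\]
The function $\mathsf b$ is globally Lipschitz. By Gronwall's inequality, the solution of this integral equation is a Lipschitz function of the input $\Xi$ in the uniform norm. The limiting input has continuous paths, so the continuous mapping theorem gives $X^\alpha\Rightarrow X$ on $[0,t_1]$.

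Finally, $k_\alpha\ge2L$, so \eqref{eq:z} gives $\max_{k_\alpha\le k\le n}\|\pi_k-\Sel(X^\alpha_{k\alpha^2})\|_{1,\infty}\to0$ in probability. Part (ii) follows from the continuity of $\Sel$. If $\alpha^2k_\alpha\to0$, then $X^\alpha_{k_\alpha\alpha^2}\to X_0=g^\dagger$ in probability because $X$ is continuous. This proves part (i). \qed

\end{document}
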